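\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\Opp}{Opp}
\DeclareMathOperator{\conv}{conv}

\title{The Byzantine Threshold of Strategyproof Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies linear regression with $d$ parameters from labels reported by $m$ machines. Up to $f$ machines are Byzantine and report arbitrary values. The others are strategic, and each will misreport if this improves the prediction at its own data point. We ask when a rule without payments can be strategyproof and also keep its error bounded. Without the incentive constraint this is possible exactly when $m\ge 2f+d$, and for $d=1$ the median meets both requirements at this threshold. We show that the requirements conflict as soon as $d\ge 2$. On every design in general position, every strategyproof mechanism needs $m\ge 3f+1$. For polynomial regression it needs $m\ge (d+1)f+1$. Both bounds hold for randomized mechanisms, and assume neither equivariance nor resistance to coalitions. We give a deterministic group strategyproof mechanism, the instrumented median, which attains the second bound exactly. This determines the threshold for fitting a line or a polynomial of any degree. On any design in general position, $m\ge 2df+1$ machines suffice. The worst-case breakdown point of strategyproof regression is therefore $\Theta(1/d)$, compared with $1/2$ for unrestricted estimators.
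\end{abstract}

\section{Introduction}

In distributed learning, a center fits a model to data held by machines that it does not control. The center usually cannot check whether a reported label is the one that the machine observed. There are two different reasons why it might not be, and each has its own theory.

The first reason is that some machines are Byzantine \cite{lamport1982}. They may be faulty or under the control of an attacker, and nothing is assumed about their reports. The most basic measure of protection against them is the breakdown point, the fraction of arbitrary reports that an estimator can absorb while its error stays bounded \cite{donoho1983}. For linear regression, estimators with breakdown point close to $1/2$ have been known since the 1980s \cite{siegel1982,rousseeuw1984}.

The second reason is that the remaining machines care about the model. If the fitted model will be used to make a prediction for a machine, then that machine may exaggerate its label to pull the model towards itself. A bound on the number of faults does not help here, because every machine has this incentive. What is needed is a strategyproof rule, under which the true label is always a best report \cite{perote2004,dekel2010,chen2018}. When the model is a single number, the median solves both problems at once. It is natural to expect that some generalization of the median does the same for regression. To our knowledge, it has not been known whether a strategyproof rule can have breakdown point $1/2$, even for fitting a line.

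In this work, we show that it cannot, and we find the thresholds that take the place of $1/2$. With $d\ge 2$ parameters, no strategyproof mechanism tolerates a Byzantine third of the machines on any design in general position. For polynomial regression, a strategyproof mechanism that tolerates $f$ Byzantine machines out of $m$ exists if and only if
\[
m\ge (d+1)f+1 .
\]
The main difficulty in the lower bounds is that strategyproofness restricts only the effect of a machine on its own prediction. We overcome this with a divergence identity, which shows that a robust strategyproof mechanism interpolates $d$ reports on most inputs. The matching mechanism balances the signs of the residuals against artificial feature vectors that depend only on the order of the machines. We also show that weighted least absolute deviations, the standard strategyproof rule, can require almost twice as many machines.

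\section{Related work}

\textbf{Strategyproof regression:} Moulin \cite{moulin1980} characterized strategyproof rules for choosing a point on a line as generalized medians. Ehlers, Peters and Storcken \cite{ehlers2002} treated randomized rules in that setting. Perote and Perote-Pe\~na \cite{perote2004} introduced the problem of fitting a line to strategic reports, and Dekel, Fischer and Procaccia \cite{dekel2010} proved that least absolute deviations (LAD) is group strategyproof. Our model is that of Chen, Podimata, Procaccia and Shah \cite{chen2018}. They extended the last result to weighted LAD and introduced a second group strategyproof family, the generalized resistant hyperplanes. Recently, Huang, Pan, Mitzenmacher, Tambe and Chen \cite{huang2026} showed that LAD with weights derived from leverage scores approximates the least-squares loss within a factor $d+1$, and that this factor is optimal. That result compares a mechanism with the best fit to all the reports. We compare it with a model that fits an unknown set of $m-f$ reports.

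\textbf{Robust regression:} Repeated medians \cite{siegel1982} and least median of squares \cite{rousseeuw1984} have breakdown point tending to $1/2$. Smaller limits are known for particular classes of estimators. The breakdown point of generalized M-estimators decays with the dimension when the features can also be corrupted \cite{maronna1979}. For fixed features, the breakdown point of LAD is governed by how much of the $\ell_1$ norm of a fitted vector a few coordinates can carry \cite{he1990,candes2005}. On Gaussian designs with $m\gg d$ it is at least about $0.239$ \cite{dwork2007}. Through the correspondence between $\ell_1$ recovery and neighborly polytopes \cite{donoho2005}, a theorem of McMullen and Shephard \cite{mcmullen1968} gives the bound $m\ge 3f+1$ for weighted LAD with $d=2$. Our lower bounds apply to all strategyproof mechanisms, whether or not they minimize an objective. They use a variant of the regression depth of Rousseeuw and Hubert \cite{rousseeuw1999}, and we adapt their moment curve example, in which no fit has depth much above $m/(d+1)$. Our block construction extends an idea of the catline of Hubert and Rousseeuw \cite{hubert1998}, which fits a line by balancing residual signs over three groups and has breakdown point $1/3$. These works do not consider incentives.

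\textbf{Byzantine and strategic machines together:} Median-type aggregation is a standard defense in Byzantine distributed learning \cite{blanchard2017,yin2018}. Systems with both Byzantine and self-interested participants were studied in \cite{aiyer2005}, and the incentive properties of the geometric median were analyzed in \cite{elmhamdi2023}. Our thresholds resemble the condition $m\ge\max\{3f+1,(d+1)f+1\}$ for Byzantine vector consensus \cite{vaidya2013}. That condition comes from the absence of a trusted center and from a requirement that the output lie in the convex hull of the honest inputs. Our lower bounds allow a trusted center and require only a bounded error.

\section{Problem formulation}\label{setup}

There are $m$ machines and one center. Machine $i\in[m]$ has a public feature vector $x_i\in\R^d$ and reports a label $y_i\in\R$. An intercept, if there is one, counts as one of the $d$ features. We assume $m>d$ and $f\ge1$ throughout. Let $X$ be the $m\times d$ matrix with rows $x_i^T$, and let $V=\{X\theta:\theta\in\R^d\}$. We identify a model $\theta$ with its vector of predictions $v=X\theta\in V$. All our results use the following assumption, which is standard in the study of breakdown points.

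\begin{assumption}[General position]\label{ass.gp}
Any $d$ rows of $X$ are linearly independent.
\end{assumption}

We call a set $B$ of $d$ machines a \emph{basis}. We write $X_B$ for the corresponding rows of $X$ in increasing order, and $v^B(y)=XX_B^{-1}y_B$ for the model that interpolates the reports in $B$. The conditioning of the design is measured by
\[
\kappa:=\max_B\ \max_{\|y\|_\infty\le1}\|v^B(y)\|_\infty .
\]
We use $\|\cdot\|$ for the Euclidean norm and set $\sgn(0)=0$.

A \emph{mechanism} $M$ maps a vector of reports $y\in\R^m$ to a possibly random model $M(y)\in V$, whose law is a Borel function of $y$. It may depend on $X$ and $f$ in any way. A loss $\ell:\R\to\R$ is \emph{single-peaked at $a$} if it is strictly decreasing on $(-\infty,a]$ and strictly increasing on $[a,\infty)$. Each non-Byzantine machine evaluates its own prediction by a loss that is single-peaked at its true label and is not known to the center.

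\begin{definition}[Strategyproofness]\label{def.sp}
A mechanism is strategyproof if for all $y\in\R^m$, $i\in[m]$, $y_i'\in\R$ and all bounded losses $\ell$ that are single-peaked at $y_i$,
\[
\E\,\ell\big(M_i(y)\big)\le \E\,\ell\big(M_i(y_i',y_{-i})\big).
\]
A deterministic mechanism is group strategyproof if, for any single-peaked losses and any reports of the other machines, no set of machines can misreport so that none of them has a larger loss and one of them has a smaller loss.
\end{definition}

For deterministic mechanisms, this is the notion of strategyproofness in \cite{chen2018}. Every lottery over deterministic strategyproof mechanisms also satisfies it. Since $y_{-i}$ is arbitrary, truthful reporting remains optimal whatever the Byzantine machines do.

\begin{definition}[Byzantine tolerance]\label{def.tol}
A mechanism tolerates $f$ Byzantine machines if for every $\rho>0$ there is $C(\rho)<\infty$ with the following property. Whenever $c\in V$ and $|y_i-c_i|\le\rho$ for all but at most $f$ machines,
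\[
\E\,\|M(y)-c\|_\infty\le C(\rho).
\]
\end{definition}

Here $c$ is the true model and $\rho$ bounds the noise in the honest labels. The bound $C(\rho)$ may depend arbitrarily on $X$ and $\rho$. It may not depend on the Byzantine reports, and it may not depend on $c$, which excludes mechanisms that ignore the data. If incentives are ignored, tolerance is achievable if and only if $m\ge 2f+d$. We recall the argument in Appendix~\ref{app.comp}.

One example of this setting is location estimation, where $d=1$ and $x_i=1$. The median is strategyproof and tolerates $f$ Byzantine machines when $m\ge2f+1$.

Another example is polynomial regression of degree $d-1$, where $x_i=(1,t_i,\dots,t_i^{d-1})^T$ for nodes $t_1<\dots<t_m$. By the Vandermonde formula, this design has the following property.

\begin{definition}[Ordered design]
A design is ordered if $\det X_B>0$ for every basis $B$.
\end{definition}

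Renumbering the machines, or replacing $(x_i,y_i)$ by $(-x_i,-y_i)$, does not change the problem. When $d=2$, these operations make every design in general position ordered: we move all the $x_i$ into one open half-plane and sort them by angle.

\section{Algorithm}\label{algorithm}

In this section, we describe our mechanism. The center lets each machine vote on whether its prediction should go up or down. A machine that is fitted exactly may cast a fractional vote. Formally, the vote of a machine with residual $r$ lies in the set
\[
\Sign(r):=\begin{cases}\{\sgn r\}& r\neq0,\\ [-1,1]& r=0.\end{cases}
\]
LAD chooses a model whose votes $s_i$ satisfy $\sum_i s_ix_i=0$. We keep the votes and replace the vectors $x_i$ in this equation by vectors $z_i$ that the center designs in advance. Equations of this form appear in quantile regression with instrumental variables \cite{chernozhukov2005}, so we call the $z_i$ instruments.

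\begin{definition}[Admissible instruments]\label{def.adm}
An $m\times d$ matrix $Z$ with rows $z_i^T$ is $f$-admissible if the following conditions hold.
\begin{itemize}
\item[(Z1)] $\det X_B\cdot\det Z_B>0$ for every basis $B$.
\item[(Z2)] $\sum_{i\in F}|z_i^Tb|<\sum_{i\notin F}|z_i^Tb|$ for all nonzero $b\in\R^d$ and all $F\subset[m]$ with $|F|\le f$.
\item[(Z3)] Every $s\in[-1,1]^m$ with $Z^Ts=0$ has at least $d$ coordinates in $(-1,1)$.
\end{itemize}
\end{definition}

\begin{definition}[Instrumented median]\label{def.im}
A model $v\in V$ is an instrumented median of $y$ if there are votes $s_i\in\Sign(y_i-v_i)$ with $\sum_{i=1}^m s_iz_i=0$.
\end{definition}

Condition (Z1) gives the incentive guarantee. Condition (Z2) is the usual condition for $\ell_1$ recovery \cite{he1990,candes2005}, imposed on $Z$ in place of $X$, and it gives robustness. Condition (Z3) removes ties. Only (Z1) involves $X$, and only through the signs of its minors. The instruments can therefore be well spread even when the features are tightly clustered.

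Algorithm~\ref{alg} has two options for constructing $Z$. Option~I applies to every design. It uses a theorem of Forster \cite{forster2002}: under Assumption~\ref{ass.gp}, there is an invertible $d\times d$ matrix $A$ such that
\begin{equation}\label{eq.forster}
\sum_{i=1}^m\frac{(Ax_i)(Ax_i)^T}{\|Ax_i\|^2}=\frac md\,I_d .
\end{equation}
After composing with a reflection we may assume $\det A>0$. Option~II applies to ordered designs, and uses nothing about $X$ except the order of the machines.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{design $X$, number of Byzantine machines $f$}
\Output{a model $v\in V$}
center constructs instruments by one of two options:\\
\textbf{Option I (isotropic)}: $z_i=Ax_i/\|Ax_i\|$, with $A$ as in \eqref{eq.forster}\\
\textbf{Option II (blocks)}: let $I_0=\{1\}$, and split $\{2,\dots,m\}$ into consecutive blocks $I_1,\dots,I_{d+1}$ of size at least $f$. For $0\le k\le d+1$ and $i\in I_k$, set
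\[
\sigma_k=km,\qquad W_k=\frac{\sqrt{1+\sigma_k^2}}{\prod_{l\ne k}|\sigma_k-\sigma_l|},\qquad \tau_i=\sigma_k+\eta i,\qquad z_i=\frac{W_k}{|I_k|}(1,\tau_i,\dots,\tau_i^{d-1})^T,
\]
where $\eta>0$ is small enough for (Z2) to hold\\
center multiplies the $z_i$ by positive factors close to $1$, so that (Z2) and (Z3) hold\\
each machine $i$ sends a report $y_i$ to the center\\
\Return the instrumented median of $y$
\caption{Instrumented Median Mechanism}
\label{alg}
\end{algorithm}

The instruments are fixed before any report is read. With Option~I, the last step is weighted LAD with weights close to $1/\|Ax_i\|$, which is a linear program. With Option~II, condition (Z3) implies that the output is one of the $\binom md$ models $v^B(y)$, and each candidate can be tested by a linear program in the votes.

\section{Theoretical guarantees}\label{theory}

In this section, we state the guarantees for the two options and then the lower bounds. Assumption~\ref{ass.gp} is in force throughout.

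\subsection{Analysis of isotropic instruments}

\begin{theorem}\label{thm.1}
Suppose $m\ge 2df+1$. Algorithm~\ref{alg} with Option~I is a well-defined, deterministic, group strategyproof mechanism $M$. For every $y\in\R^m$ and every set $H$ of at least $m-f$ machines,
\begin{equation}\label{eq.hull}
M(y)\in\conv\{v^B(y):B\subset H,\ |B|=d\}.
\end{equation}
In particular, $M$ tolerates $f$ Byzantine machines with $C(\rho)=\kappa\rho$.
\end{theorem}

The proof is in Appendix~\ref{app.upper}. If $H$ is the set of honest machines, \eqref{eq.hull} says that the output is an average of models computed from honest labels alone. For location estimation this is the familiar fact that the median lies between two honest values. When the honest labels are noiseless, the true model is recovered exactly.

\subsection{Analysis of block instruments}

On ordered designs, the factor $2d$ can be reduced to $d+1$.

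\begin{theorem}\label{thm.2}
Suppose the design is ordered and $m\ge(d+1)f+1$. Then all the conclusions of Theorem~\ref{thm.1} hold for Algorithm~\ref{alg} with Option~II.
\end{theorem}

The proof is also in Appendix~\ref{app.upper}. The weights $W_k$ are chosen so that, in every direction, each of the $d+1$ large blocks carries less than half of the total voting weight. The single machine in $I_0$ is what makes this inequality strict.

\subsection{Lower bounds}

Our main result limits every strategyproof mechanism.

\begin{theorem}\label{thm.3}
Suppose some strategyproof mechanism, deterministic or randomized, tolerates $f$ Byzantine machines on the design $X$.
\begin{itemize}
\item[(a)] If $d\ge2$, then $m\ge3f+1$.
\item[(b)] If $X$ is ordered, then $m\ge(d+1)f+1$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app.lower}, and its idea is as follows. Suppose that at most $f$ machines would object to shifting the output $v$ in some direction $u\in V$. The other machines can then all report labels close to $v+\Lambda u$ for a large $\Lambda$. The objectors now look Byzantine, so the center has to follow. This is a deviation by a coalition, which strategyproofness does not forbid. If the machines move one at a time, no mover changes its own prediction, but it might change the predictions of the others.

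We rule this out on most inputs. Strategyproofness implies that the divergence of the map $y\mapsto\E M(y)$ is the expected number of machines that are fitted exactly. Tolerance implies that this divergence is $d$ on average. The output is therefore usually one of finitely many interpolants, and a single prediction generically identifies which one. It follows that every vector of reports admits an interpolant with more than $f$ objectors in every direction. Two counting arguments then give (a) and (b).

Theorems~\ref{thm.2} and~\ref{thm.3} together determine the threshold exactly in two basic cases.

\begin{corollary}\label{cor.exact}
For polynomial regression of degree $d-1$ on any $m$ distinct nodes, a strategyproof mechanism that tolerates $f$ Byzantine machines exists if and only if $m\ge(d+1)f+1$. For any design in general position with $d=2$, one exists if and only if $m\ge3f+1$.
\end{corollary}

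The lower bounds are essentially unchanged if robustness is required only for noiseless honest labels. The next result is proved in Appendix~\ref{app.noiseless}.

\begin{corollary}\label{cor.noiseless}
Let $e\ge d\ge 2$. Suppose a strategyproof mechanism outputs $c$ almost surely whenever $y$ differs from some $c\in V$ in at most $e$ coordinates. Then $m>3(e-d+1)$. If the design is ordered, then $m>(d+1)(e-d+1)$.
\end{corollary}

\subsection{Comparison with existing mechanisms}

Table~\ref{table} compares the number of machines needed for polynomial regression. Appendix~\ref{app.comp} justifies the entries for the existing rules. For a line, weighted LAD and resistant lines can guarantee only a Byzantine fraction of $1/4$, while the instrumented median reaches the optimal $1/3$. For large $d$ the improvement approaches a factor of two. The entry for weighted LAD also shows that the factor $2d$ in Theorem~\ref{thm.1} cannot be improved by a better choice of weights.

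\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Rule & Strategyproof & Machines needed & Limit of $f/m$\\
\midrule
Best unrestricted estimator & no & $2f+d$ & $1/2$\\
Resistant hyperplanes \cite{chen2018} & yes & at least $d(2f+1)$ & at most $1/(2d)$\\
Weighted LAD \cite{dekel2010,chen2018,huang2026} & yes & can fail with $d(2f-1)$ & $1/(2d)$\\
Instrumented median (Theorem~\ref{thm.2}) & yes & $(d+1)f+1$ & $1/(d+1)$\\
Any mechanism (Theorem~\ref{thm.3}) & yes & at least $(d+1)f+1$ & at most $1/(d+1)$\\
\bottomrule
\end{tabular}
\caption{Tolerating $f$ Byzantine machines in polynomial regression with $d\ge2$ parameters, in the worst case over the nodes. The last column takes $f\to\infty$ with $d$ fixed.}
\label{table}
\end{table}

\section{Limitations and future directions}\label{limit}

Our thresholds are exact for ordered designs, which include all designs with $d\le2$ after renumbering and sign changes. For $d\ge3$, the number of machines needed in the worst case over all designs lies between $(d+1)f+1$ and $2df+1$, and we have not closed this gap. Favorable designs need fewer machines. On Gaussian designs with $m\gg d\ge2$, the best strategyproof breakdown point lies between about $0.239$, by \cite{dwork2007}, and $1/3$, by Theorem~\ref{thm.3}. A second limitation is that our procedure for Option~II is polynomial only for fixed $d$. Finally, the lower bounds use truthfulness for all single-peaked losses, as in \cite{chen2018}. We do not know whether a mechanism that is truthful in expectation only for the absolute loss can tolerate more Byzantine machines.

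\newpage
\appendix
\noindent\textbf{\huge Appendix}

\section{Proof of Theorems \ref{thm.1} and \ref{thm.2}}\label{app.upper}

The proof has two parts. We first show that any admissible instruments give a mechanism with the stated properties. We then check that both options produce admissible instruments.

For a set $J$ of $d-1$ machines, let $u^J_i$ be the determinant of the matrix whose rows are $x_l^T$ for $l\in J$, in increasing order, followed by $x_i^T$. This is linear in $x_i$, so $u^J\in V$. By Assumption~\ref{ass.gp}, $u^J$ vanishes exactly on $J$, and it spans the vectors of $V$ that vanish on $J$. Define $h^J$ in the same way from $Z$.

\subsection{Analysis of the instrumented median}

The first lemma is a standard fact about oriented matroids \cite{bjorner1999}. We include its short proof.

\begin{lemma}\label{lem.sign}
Suppose (Z1) holds. For every $u\in V$ there is a vector $h=Zb$ with $\sgn h_i=\sgn u_i$ for all $i$.
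\end{lemma}

\begin{proof}
We may assume $u\neq0$. By (Z1), $u^J$ and $h^J$ have the same signs for every $J$. Consider the polyhedral cone of all $w\in V$ such that $w_iu_i\ge0$ for all $i$, and $w_i=0$ whenever $u_i=0$. It contains no line, so $u$ is a positive combination of generators of some of its extreme rays. An extreme ray has at least $d-1$ zero coordinates, so it is generated by some $\pm u^J$. Let $h$ be the same combination with each $\pm u^J$ replaced by $\pm h^J$. Since all the generators lie in the cone, no cancellation occurs in any coordinate of either sum. Hence $h$ and $u$ have the same signs.
\end{proof}

\begin{claim}\label{claim.median}
Suppose $Z$ is $f$-admissible. Then every $y$ has a unique instrumented median $M(y)$. The mechanism $M$ is group strategyproof, satisfies \eqref{eq.hull}, and tolerates $f$ Byzantine machines with $C(\rho)=\kappa\rho$.
\end{claim}

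\begin{proof}
\emph{Existence.} We argue as in the usual proof of the ham sandwich theorem. For each positive integer $k$, the map
\[
(\lambda,\theta)\mapsto\sum_{i=1}^m\tanh\big(k(\lambda y_i-x_i^T\theta)\big)z_i
\]
from the unit sphere of $\R^{d+1}$ to $\R^d$ is continuous and odd. By the Borsuk--Ulam theorem it has a zero $(\lambda_k,\theta_k)$, and we may take $\lambda_k\ge0$. Pass to a subsequence along which $(\lambda_k,\theta_k)\to(\lambda,\theta)$ and the $i$-th hyperbolic tangent converges to some $s_i$, for every $i$. Then $Z^Ts=0$ and $s_i\in\Sign(\lambda y_i-x_i^T\theta)$.

If $\lambda=0$, then $u=-X\theta$ is nonzero. With $h$ from Lemma~\ref{lem.sign} we would get $0=s^Th=\|h\|_1>0$. So $\lambda>0$, and $X\theta/\lambda$ is an instrumented median of $y$.

\emph{Uniqueness and incentives.} Let $y'$ agree with $y$ outside a set $T$, which may be empty. Let $v$ and $v'$ be instrumented medians of $y$ and $y'$, with votes $s$ and $s'$. Suppose $\ell_i(v_i')\le\ell_i(v_i)$ for each $i\in T$, where $\ell_i$ is single-peaked at $y_i$. We show that $v'=v$. The case $T=\emptyset$ gives uniqueness, and the general case gives group strategyproofness.

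Suppose $u=v'-v\neq0$. We first check that
\begin{equation}\label{eq.mono}
(s_i-s_i')u_i\ge0\qquad\text{for all }i.
\end{equation}
For $i\notin T$, the two residuals differ by $u_i$, so \eqref{eq.mono} follows from the monotonicity of $\Sign$. For $i\in T$ with $u_i\ne0$, we must have $(y_i-v_i)u_i>0$, since otherwise $\ell_i(v_i')>\ell_i(v_i)$. Thus $s_i=\sgn u_i$, and \eqref{eq.mono} holds because $|s_i'|\le1$.

By (Z3), at least $d$ machines have $|s_i|<1$. Since $u$ has at most $d-1$ zeros, one of these machines has $u_i\ne0$. This machine has $y_i=v_i$, so by the previous paragraph it is not in $T$. Therefore $s_i'=-\sgn u_i$, and \eqref{eq.mono} is strict for this $i$. With $h$ from Lemma~\ref{lem.sign}, we obtain $(s-s')^Th>0$. This contradicts $Z^Ts=Z^Ts'=0$.

\emph{Robustness.} Let $s$ be a vector of votes for $M(y)$, and let $|H|\ge m-f$. Define
\[
\mathcal P=\{w\in V: s_i\in\Sign(y_i-w_i)\text{ for all }i\in H\}.
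\]
The $i$-th constraint is $w_i\le y_i$ if $s_i=1$, $w_i\ge y_i$ if $s_i=-1$, and $w_i=y_i$ otherwise. So $\mathcal P$ is a polyhedron containing $M(y)$. Suppose it has a recession direction $u\ne0$. Then $s_i=-\sgn u_i$ for every $i\in H$ with $u_i\neq0$. With $h$ from Lemma~\ref{lem.sign}, condition (Z2) gives the contradiction
\[
0=s^Th\le-\sum_{i\in H}|h_i|+\sum_{i\notin H}|h_i|<0 .
\]
Hence $\mathcal P$ is bounded and is the convex hull of its vertices. At a vertex at least $d$ constraints are tight, so each vertex equals $v^B(y)$ for some basis $B\subset H$. This proves \eqref{eq.hull}.

Finally, if $c\in V$ and $|y_i-c_i|\le\rho$ on $H$, then $\|v^B(y)-c\|_\infty=\|v^B(y-c)\|_\infty\le\kappa\rho$ for every basis $B\subset H$. The same bound holds for $M(y)$ by \eqref{eq.hull}.
\end{proof}

\subsection{Admissibility of the two options}

It is enough to check (Z2) for unit vectors $b$. It then consists of finitely many strict inequalities between continuous functions on a compact set, so it is preserved by small perturbations of $Z$.

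\emph{The rescaling step.} Suppose $Z$ satisfies (Z1) and (Z2). Both conditions still hold after each $z_i$ is replaced by $\lambda_iz_i$, provided all $\lambda_i$ are close enough to $1$. Choose such a vector $\lambda$ outside the finitely many hyperplanes
\[
\sum_{i\notin J}\epsilon_i\lambda_ih_i^J=0,\qquad |J|=d-1,\quad \epsilon_i\in\{-1,1\}.
\]
If some $s$ violated (Z3) for the rescaled instruments, its coordinates in $(-1,1)$ would lie in a set $J$ of size $d-1$. The vector $(\lambda_ih^J_i)_i$ is in the column space of the rescaled matrix and is therefore orthogonal to $s$. This would put $\lambda$ on one of the hyperplanes. It remains to verify (Z1) and (Z2) before rescaling.

\emph{Option I.} Condition (Z1) holds because $\det A>0$. For a unit vector $b$ we have $|z_i^Tb|\le1$. So \eqref{eq.forster} gives, for $|F|\le f$,
\[
\sum_{i=1}^m|z_i^Tb|\ge\sum_{i=1}^m(z_i^Tb)^2=\frac md>2f\ge2\sum_{i\in F}|z_i^Tb| ,
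\]
which is (Z2). Together with Claim~\ref{claim.median}, this proves Theorem~\ref{thm.1}.

\emph{Option II.} The blocks exist because $m-1\ge(d+1)f$. For every $\eta>0$ we have $\tau_1<\dots<\tau_m$, so $\det Z_B>0$ for all $B$ by the Vandermonde formula. Since $X$ is ordered, (Z1) holds. To obtain (Z2) for small $\eta>0$, it suffices to prove it for $\eta=0$.

Let $\eta=0$, let $b\ne0$, and let $Q$ be the polynomial of degree at most $d-1$ with coefficient vector $b$. Set
\[
a_k=W_k|Q(\sigma_k)|=\sum_{i\in I_k}|z_i^Tb| ,\qquad 0\le k\le d+1 .
\]
At least three of the $a_k$ are positive, since $Q$ has at most $d-1$ roots. The divided difference on $d+2$ nodes vanishes on all polynomials of degree at most $d$. Applying it to $Q(t)$ and $tQ(t)$ gives
\[
\sum_{k=0}^{d+1}\frac{Q(\sigma_k)}{\prod_{l\ne k}(\sigma_k-\sigma_l)}\,(1,\sigma_k)=(0,0).
\]
In terms of the unit vectors $g_k=(1,\sigma_k)/\sqrt{1+\sigma_k^2}$, no two of which are parallel, this reads
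\begin{equation}\label{eq.gale}
\sum_{k=0}^{d+1}\epsilon_ka_kg_k=0\qquad\text{for some }\epsilon_k\in\{-1,1\}.
\end{equation}
Let $a_j$ be the largest of $a_1,\dots,a_{d+1}$. The inner product of \eqref{eq.gale} with $g_j$ gives
\[
a_j\le\sum_{k\ne j}a_k|\langle g_j,g_k\rangle|<\sum_{k\ne j}a_k .
\]
Since $g_0=(1,0)$, the first coordinate of \eqref{eq.gale} gives
\[
a_0\le\sum_{k=1}^{d+1}\frac{a_k}{km}\le\frac{(d+1)a_j}{m}\le\frac{a_j}{f}.
\]
For $i\in I_k$ with $k\ge1$ we also have $|z_i^Tb|=a_k/|I_k|\le a_j/f$. Thus every machine has $|z_i^Tb|\le a_j/f$, and for $|F|\le f$,
\[
\sum_{i\in F}|z_i^Tb|\le a_j<\frac12\sum_{k=0}^{d+1}a_k=\frac12\sum_{i=1}^m|z_i^Tb| .
\]
This is (Z2), and Theorem~\ref{thm.2} follows from Claim~\ref{claim.median}. \qed

\section{Proof of Theorem \ref{thm.3}}\label{app.lower}

We first reduce the theorem to a statement about sign vectors. For $s\in\{-1,0,1\}^m$ and $u\in V$, define
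\[
\Opp(s,u)=\{i\in[m]: u_i\ne0\text{ and }s_i\ne\sgn u_i\}.
\]
If $s$ lists the signs of the residuals of a model, then these are the machines that are hurt by a small shift of the model in direction $u$. We say that they \emph{oppose} $u$. We call $s$ \emph{deep} if it has exactly $d$ zeros and $|\Opp(s,u)|\ge f+1$ for every nonzero $u\in V$. Let
\[
K_s=\{r\in\R^m: \text{for every $i$, either } r_i=0\text{ or }\sgn r_i=s_i\}.
\]
The cone $V+K_s$ is finitely generated, and therefore closed.

\begin{claim}\label{claim.cover}
Suppose a strategyproof mechanism tolerates $f$ Byzantine machines. Then every $y\in\R^m$ lies in $V+K_s$ for some deep $s$.
\end{claim}

We prove this claim in Appendix~\ref{app.cover}, after deriving the two parts of the theorem from it.

\subsection{Proof of part (a)}

Fix a set $J_0$ of $d-2$ machines, and let $U$ be the plane of vectors in $V$ that vanish on $J_0$. By Assumption~\ref{ass.gp}, each of the other $m-d+2$ coordinates vanishes on exactly one line in $U$, and these lines are distinct. Pick $u^+\in U$ on none of the lines, and write $\epsilon_i=\sgn u_i^+$. A deep vector exists by Claim~\ref{claim.cover}, so $m-d+2\ge f+1$.

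Rotate $u^+$ within $U$ through half a turn. Each coordinate outside $J_0$ changes sign exactly once, and no two do so at the same time. Let $F$ be the set of the last $f$ coordinates to change sign, and let $R$ be the set of the other $m-d+2-f$. Let $j$ be the last coordinate of $R$ to change sign, and let $u^-$ be the rotated vector at the moment when coordinate $j$ vanishes. Then
\[
\sgn u_i^-=\epsilon_i\ \text{ on }F,\qquad \sgn u_i^-=-\epsilon_i\ \text{ on }R\setminus\{j\},\qquad u^-_i=0\ \text{ on }J_0\cup\{j\}.
\]

Let $e_1,\dots,e_m$ be the standard basis of $\R^m$. Set $a=\sum_{i\in F}\epsilon_ie_i$, and $y^N=Na+\epsilon_je_j$ for positive integers $N$. By Claim~\ref{claim.cover}, there is one deep $s$ such that $y^N\in V+K_s$ for infinitely many $N$. Since $V+K_s$ is a closed cone, it also contains $a$. We establish two facts about $s$.

First, $s_i=\epsilon_i$ for all $i\in F$. Choose $v\in V$ with $a-v\in K_s$. For $i\notin F$ with $v_i\neq0$ we have $s_i=\sgn(-v_i)$, so $\Opp(s,-v)\subset F$. Since $s$ is deep, this forces $v=0$. Hence $a\in K_s$, as required.

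Second, $s_j\in\{0,\epsilon_j\}$. Choose $N$ and $v\in V$ with $y^N-v\in K_s$. As before, $\Opp(s,-v)\subset F\cup\{j\}$. Suppose $s_j=-\epsilon_j$. Then $s_j(\epsilon_j-v_j)\ge0$ gives $\epsilon_jv_j\ge1$. So $v\ne0$ and $\sgn(-v_j)=s_j$. This means $\Opp(s,-v)\subset F$, which is impossible for a deep $s$.

We now count the opponents of $u^+$ and $u^-$. Machines in $J_0\cup F$ oppose neither. A machine in $R\setminus\{j\}$ opposes exactly one of them if $s_i\ne0$, and both if $s_i=0$. Machine $j$ opposes neither if $s_j\neq0$, and only $u^+$ if $s_j=0$. Since $s$ has $d$ zeros,
\[
2(f+1)\le|\Opp(s,u^+)|+|\Opp(s,u^-)|\le(|R|-1)+d=m-f+1 .
\]
Therefore $m\ge3f+1$. \qed

\subsection{Proof of part (b)}

This part adapts the moment curve example of \cite{rousseeuw1999}. Let $y_i=N^i$. For $N$ large, every $(d+1)\times(d+1)$ minor of $[X\ y]$ with rows in increasing order is positive. Indeed, in the expansion along the last column, the term from the last row is positive and dominates the others.

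By Claim~\ref{claim.cover}, there are a deep $s$ and a model $v\in V$ with $r=y-v\in K_s$. Let $B=\{i_1<\dots<i_d\}$ be the zeros of $s$, so that $r_B=0$. For $i\notin B$, take the rows $i_1,\dots,i_d,i$ of $[X\ y]$ in this order. Replacing $y$ by $r$ does not change their determinant, so it equals $r_i\det X_B$. Sorting the rows shows that
\begin{equation}\label{eq.s}
s_i=\sgn r_i=(-1)^{|\{l\in B:\,l>i\}|}\qquad\text{for }i\notin B .
\end{equation}
In the same way, the vectors $u^J$ of Appendix~\ref{app.upper} satisfy
\begin{equation}\label{eq.u}
\sgn u_i^J=(-1)^{|\{l\in J:\,l>i\}|}\qquad\text{for }i\notin J .
\end{equation}

Put $i_0=1$ and $i_{d+1}=m$. For each $0\le k\le d$, we use \eqref{eq.s} and \eqref{eq.u} to find a nonzero $u\in V$ whose opponents all lie in $\{i_k,i_k+1,\dots,i_{k+1}\}$.
\begin{itemize}
\item For $k=0$, take $u=u^J$ with $J=B\setminus\{i_1\}$. If $i>i_1$ and $i\notin J$, the exponents in \eqref{eq.s} and \eqref{eq.u} are equal.
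\item For $k=d$, take $u=-u^J$ with $J=B\setminus\{i_d\}$. If $i<i_d$ and $i\notin J$, the exponents differ by one.
\item For $0<k<d$, let $B'=B\setminus\{i_k,i_{k+1}\}$ and let $j_0$ be the smallest index outside $B'$. Take $u=u^J$ with $J=B'\cup\{j_0\}$. Every $i\notin J$ exceeds $j_0$, so $j_0$ does not contribute to \eqref{eq.u}. If moreover $i<i_k$ or $i>i_{k+1}$, the exponents differ by two or by zero.
\end{itemize}
In each case, a machine outside the interval has either $u_i=0$ or $\sgn u_i=s_i$. Since $s$ is deep, each interval contains at least $f+1$ machines, so $i_{k+1}-i_k\ge f$. Summing over $k$ gives $m-1\ge(d+1)f$. \qed

\subsection{Proof of Claim \ref{claim.cover}}\label{app.cover}

We write $\Pb_y$ and $\E_y$ for probability and expectation over the output $v=M(y)$. We start with the effect of a single report. Parts (i) and (ii) of the next lemma are standard consequences of strategyproofness for single-peaked preferences; compare \cite{ehlers2002}.

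\begin{lemma}\label{lem.one}
Let $M$ be strategyproof. Fix $i$ and the reports of the other machines, and let $\Pb_a$ and $\E_a$ refer to the output when machine $i$ reports $a$. Let $a,b\in\R$.
\begin{itemize}
\item[(i)] $\Pb_a(v_i\in I)\ge\Pb_b(v_i\in I)$ for every closed interval or closed half-line $I$ containing $a$.
\item[(ii)] $\Pb_a(v_i=t)=\Pb_b(v_i=t)$ if $t<\min\{a,b\}$ or $t>\max\{a,b\}$.
\item[(iii)] If $a<b$ and both expectations are finite, then $\E_bv_i-\E_av_i=\int_a^b\Pb_t(v_i=t)\,dt$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\delta>0$, the loss $\ell(t)=\mathbf 1\{t\notin I\}+\delta|t-a|/(1+|t-a|)$ is bounded and single-peaked at $a$. Applying Definition~\ref{def.sp} and letting $\delta\to0$ gives (i).

Let $F_a(t)=\Pb_a(v_i\le t)$ and $G_a(t)=\Pb_a(v_i<t)$. If a closed half-line contains both $a$ and $b$, then (i) holds in both directions. Hence
\begin{equation}\label{eq.tails}
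F_a(t)=F_b(t)\ \text{ for }t\ge\max\{a,b\},\qquad G_a(t)=G_b(t)\ \text{ for }t\le\min\{a,b\}.
\end{equation}
This gives (ii). For (iii), note that $F_a=G_a$ and $F_b=G_b$ outside a countable set. By \eqref{eq.tails},
\[
\E_bv_i-\E_av_i=\int_{\R}\big(F_a(t)-F_b(t)\big)dt=\int_a^b\big(F_a(t)-G_b(t)\big)dt .
\]
For $t\in[a,b]$, apply \eqref{eq.tails} to the pairs of reports $(a,t)$ and $(t,b)$. This gives $F_a(t)=F_t(t)$ and $G_b(t)=G_t(t)$, so the integrand is $\Pb_t(v_i=t)$.
\end{proof}

For the rest of this subsection, $M$ is strategyproof and tolerates $f$ Byzantine machines. We call $y$ \emph{generic} if no model agrees with it in more than $d$ coordinates. The vectors that are not generic form a finite union of hyperplanes. Define
\[
q(y)=\Pb_y\big(v_i=y_i\text{ for fewer than $d$ machines}\big).
\]
With probability $1-q(y)$, the output is $v^B(y)$ for some basis $B$. For $L>0$, let $c$ be uniform on the ball of radius $L$ about the origin in $V$. Independently, let $\xi$ be uniform on $[-1,1]^m$.

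\begin{lemma}\label{lem.div}
For each fixed $o\in\R^m$, we have $\E\,q(o+c+\xi)\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Let $\mu(y)=\E_yv\in V$ and $\nu(y)=\sum_i\Pb_y(v_i=y_i)$, and let $\Pi$ be the orthogonal projection onto $V$. Definition~\ref{def.tol}, with true model $\Pi y$, shows that $\mu(y)$ is finite and that
\begin{equation}\label{eq.slab}
\|\mu(y)-\Pi y\|_\infty\le C(\rho)\qquad\text{whenever }\|y-\Pi y\|\le\rho .
\end{equation}
By Lemma~\ref{lem.one}(iii), $\mu_i$ is absolutely continuous in $y_i$ with derivative $\Pb_y(v_i=y_i)$. Let $\psi$ be smooth with compact support. Integration by parts in each coordinate gives $\int\psi\,\nu=-\int\langle\nabla\psi,\mu\rangle$. Since $\Pi$ has trace $d$, we likewise have $d\int\psi=-\int\langle\nabla\psi,\Pi y\rangle$. Subtracting, and using $\mu(y)-\Pi y\in V$, we get
\begin{equation}\label{eq.div}
\int\psi(y)\big(d-\nu(y)\big)\,dy=\int\big\langle\Pi\nabla\psi(y),\ \mu(y)-\Pi y\big\rangle\,dy .
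\end{equation}

Let $R=\|o\|+\sqrt m$ and $L\ge R$. Choose smooth, nonnegative, compactly supported functions $\chi$ on $V^\perp$ and $\varphi$ on $V$, with $\chi=1$ on the ball of radius $R$ and $\varphi=1$ on the ball of radius $2$. Take
\[
\psi(y)=\chi(y-\Pi y)\,\varphi(\Pi y/L).
\]
In what follows, implied constants do not depend on $L$. The support of $\psi$ has volume $O(L^d)$. On this support, $\|\Pi\nabla\psi\|=O(1/L)$, and $\|\mu(y)-\Pi y\|=O(1)$ by \eqref{eq.slab}. So the right side of \eqref{eq.div} is $O(L^{d-1})$. For generic $y$, the output never fits more than $d$ machines exactly, so $d-\nu(y)\ge q(y)$. Therefore
\[
\int\psi(y)q(y)\,dy=O(L^{d-1}).
\]

The random vector $o+c+\xi$ takes values in the set where $\psi=1$. Its density is at most $O(L^{-d})$, because the intersection of $V$ with any translate of $[-1,1]^m$ has bounded $d$-dimensional volume. Hence $\E\,q(o+c+\xi)=O(1/L)$.
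\end{proof}

We now prove the claim. The union of the cones $V+K_s$ over deep $s$ is closed, so it is enough to show that it contains every generic vector $g$. For each basis $B$, let $s^B$ be the sign vector of $g-v^B(g)$. Its zero set is exactly $B$, and $g\in V+K_{s^B}$. Suppose for a contradiction that no $s^B$ is deep. Then for each $B$ there is $u(B)\in V$ with
\[
\|u(B)\|_\infty=1,\qquad |\Opp(s^B,u(B))|\le f .
\]
Fix $\Lambda>\kappa$ so large that
\begin{equation}\label{eq.Lambda}
\Lambda|g_i-v_i^B(g)|>\kappa+1\ \text{ for all $B$ and all }i\notin B,\qquad \binom md\frac{C(\kappa+3)}{\Lambda-\kappa}\le\frac12 ,
\end{equation}
where $C(\cdot)$ is the function in Definition~\ref{def.tol}.

\emph{A path of reports.} Fix $B$, and write $s=s^B$ and $u=u(B)$. Let $T$ be the set of machines outside $B\cup\Opp(s,u)$, and let $k_B=|T|$. For $i\in T$ we have $s_i\neq0$ and $s_iu_i\ge0$. Start from $o^{B,0}=\Lambda g$. Change the coordinates $i\in T$, one at a time, to
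\[
\Lambda\big(v_i^B(g)+u_i\big)+(\kappa+2)s_i .
\]
This gives vectors $o^{B,1},\dots,o^{B,k_B}$, which do not depend on $L$. Set $y^{B,j}=o^{B,j}+c+\xi$. The starting point $y^0=\Lambda g+c+\xi$ is the same for every $B$. The reports in $B$ do not change along the path, so the model
\[
w:=v^B(y^{B,j})=\Lambda v^B(g)+c+v^B(\xi)
\]
does not depend on $j$.

\emph{One step.} Suppose that step $j$ changes the report of machine $i$. Its residuals with respect to $w$ before and after the step are
\[
\Lambda\big(g_i-v^B_i(g)\big)+\xi_i-v^B_i(\xi)\qquad\text{and}\qquad \Lambda u_i+(\kappa+2)s_i+\xi_i-v^B_i(\xi).
\]
Since $|\xi_i-v_i^B(\xi)|\le\kappa+1$, both are nonzero with sign $s_i$, by \eqref{eq.Lambda} and $s_iu_i\ge0$. Lemma~\ref{lem.one}(ii) therefore gives
\begin{equation}\label{eq.step1}
\Pb_{y^{B,j-1}}(v=w)\le\Pb_{y^{B,j-1}}(v_i=w_i)=\Pb_{y^{B,j}}(v_i=w_i).
\end{equation}
Because $i\notin B$, the linear function $y\mapsto v_i^B(y)$ has a nonzero coefficient on each $y_l$ with $l\in B$. Otherwise $x_i$ would lie in the span of $d-1$ other feature vectors. For any basis $B'\ne B$, the function $y\mapsto v_i^{B'}(y)$ depends only on $y_{B'}$, so the two functions are different. Since $y^{B,j}$ has a density, almost surely $v_i^{B'}(y^{B,j})\ne w_i$ for all $B'\neq B$. In that case, an output with $v_i=w_i$ either equals $w$ or fits fewer than $d$ machines exactly. With \eqref{eq.step1}, this shows that almost surely
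\begin{equation}\label{eq.step2}
\Pb_{y^{B,j-1}}(v=w)\le\Pb_{y^{B,j}}(v=w)+q(y^{B,j}).
\end{equation}

\emph{The end of the path.} Let $c'=c+\Lambda(v^B(g)+u)\in V$. A machine outside $\Opp(s,u)$ is either in $T$, or in $B$ with $u_i=0$. In both cases $|y_i^{B,k_B}-c_i'|\le\kappa+3$. At most $f$ machines remain, so tolerance gives
\[
\E_{y^{B,k_B}}\|v-c'\|_\infty\le C(\kappa+3).
\]
On the other hand, $\|w-c'\|_\infty=\|v^B(\xi)-\Lambda u\|_\infty\ge\Lambda-\kappa$. By Markov's inequality,
\begin{equation}\label{eq.end}
\Pb_{y^{B,k_B}}(v=w)\le\frac{C(\kappa+3)}{\Lambda-\kappa}.
\end{equation}

\emph{Conclusion.} Chain \eqref{eq.step2} along each path, apply \eqref{eq.end}, and sum over the bases. By \eqref{eq.Lambda}, almost surely
\[
1-q(y^0)\le\sum_B\Pb_{y^0}\big(v=v^B(y^0)\big)\le\frac12+\sum_B\sum_{j=1}^{k_B}q(y^{B,j}).
\]
Take expectations over $c$ and $\xi$, and let $L\to\infty$. There are finitely many terms involving $q$, and each tends to zero by Lemma~\ref{lem.div}. We obtain $1\le1/2$, a contradiction. \qed

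\subsection{Proof of Corollary \ref{cor.noiseless}}\label{app.noiseless}

By Theorem~\ref{thm.3}, it is enough to show that the mechanism tolerates $f=e-d+1$ Byzantine machines. Fix $c\in V$, $\rho>0$ and a set $F$ of at most $f$ machines. Consider reports with $|y_i-c_i|\le\rho$ outside $F$, and let $k$ be the number of machines outside $F$ with $y_i\ne c_i$. We show by induction on $k$ that $\|M(y)-c\|_\infty\le\kappa^k\rho$ almost surely.

If $k\le d-1$, then $y$ differs from $c$ in at most $e$ coordinates, and $M(y)=c$. Let $k\ge d$, and let $i$ be one of the $k$ machines. By the induction hypothesis, the report $c_i$ would put its prediction in the interval
\[
I=[c_i-\kappa^{k-1}\rho,\ c_i+\kappa^{k-1}\rho]
\]
almost surely. Since $\kappa\ge1$, this interval contains $y_i$. So Lemma~\ref{lem.one}(i) gives $M_i(y)\in I$ almost surely. This holds for at least $d$ machines, and the definition of $\kappa$ then gives $\|M(y)-c\|_\infty\le\kappa^k\rho$. We can therefore take $C(\rho)=\kappa^m\rho$. \qed

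\section{Comparison of Thresholds}\label{app.comp}

In this section, we verify the first three rows of Table~\ref{table}.

\emph{Unrestricted estimators.} This argument is classical \cite{rousseeuw1984}. Suppose $m\ge2f+d$, and let $v\in V$ minimize the $(m-f)$-th smallest absolute residual. If $c$ is within $\rho$ of $y$ on $m-f$ machines, then so is $v$. The two sets of machines share at least $d$ members, so $\|v-c\|_\infty\le2\kappa\rho$. Conversely, if $m<2f+d$, then a vector $u^J$ has at most $2f$ nonzero coordinates. For every $\Lambda$, some $y$ then differs from each of $0$ and $\Lambda u^J$ in at most $f$ coordinates. No estimator can stay close to both as $\Lambda\to\infty$.

\emph{Resistant hyperplanes.} These mechanisms fix $d$ disjoint groups of machines and make a prescribed order statistic of the residuals vanish in each group \cite{chen2018}. Suppose a group has at most $2f$ members. Then the prescribed residual is among the $f$ smallest or among the $f$ largest in that group. If $f$ of its members, or all of them if there are fewer, send their reports to infinity on that side, the condition cannot be met by a bounded model. Hence each group needs $2f+1$ members, and $m\ge d(2f+1)$.

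\emph{Weighted LAD.} Let $m=d(2f-1)$, and let $Q_1,\dots,Q_d$ be the Lagrange polynomials for the points $1,\dots,d$. For each $k$, place a group $G_k$ of $2f-1$ distinct nodes close to $k$, so that
\[
\big|Q_k(t_i)-\mathbf 1\{i\in G_k\}\big|\le\frac1{2df}\qquad\text{for all }i\text{ and }k .
\]
Consider any public weights $w_i\ge0$, not all zero. Let $G_k$ be a group of largest total weight $W$, let $F$ consist of its $f$ heaviest machines, and let $u_i=Q_k(t_i)$. Then $u\in V$ and
\[
\gamma:=\sum_{i\in F}w_i|u_i|-\sum_{i\notin F}w_i|u_i|\ge\frac{W}{2f-1}-\frac{dW}{2df}>0 .
\]
Let $y_i=\Lambda u_i$ on $F$ and $y_i=0$ elsewhere. The objective $\sum_iw_i|y_i-v_i|$ is smaller at $v=\Lambda u$ than at $v=0$ by $\gamma\Lambda$. Every minimizer therefore has $\|v\|_\infty\ge\gamma\Lambda/\sum_iw_i$, although all but $f$ reports agree with the model $c=0$. Letting $\Lambda\to\infty$ shows that no choice of weights tolerates $f$ Byzantine machines on this design. Together with Theorem~\ref{thm.1}, this gives the limit $1/(2d)$ in the table.

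\end{document}
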